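# Weight Enumerators and Constant-Weight Rates of Locally Repairable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sharp upper bound is proved on the weight enumerator, at arguments in $[0,1]$, of a $q$-ary locally repairable code (LRC). The recovery functions may be nonlinear, and the repair groups may overlap and differ in size. The bound determines the largest asymptotic rate of constant-weight LRCs of a given locality, with no distance constraint, at every relative weight up to $(q-1)/q$. In this range, products of parity codes are optimal. For larger weights, the rate is determined when $q=2$, when the locality is at most $3$, and near both ends of the range; elsewhere it is found up to an explicit error term. Under linear recovery, the rate is determined at all weights. For $q\ge3$, locality at least $2$, and relative weights close to $1$, nonlinear recovery attains strictly higher rates than linear recovery.

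## I. Introduction

Let $F=\mathbb F_q$, $s=q-1$, and $[N]=\{1,\dots,N\}$. Logarithms are to base $q$, and $H_q$ is the $q$-ary entropy function. The weight enumerator of a code $C\subseteq F^N$ is
$$W_C(z)=\sum_{c\in C}z^{\mathrm{wt}(c)}.$$

A set $\mathcal R_j\subseteq[N]$ containing $j$ is a *repair group* of $j$ if any two codewords that agree on $\mathcal R_j\setminus\{j\}$ also agree at $j$. For $n\ge2$, the code is an *LRC with locality $n-1$* if every coordinate has a repair group of size at most $n$. Following Roth [1], we call it *linearly recoverable* if each entry of a codeword is a fixed linear combination of at most $n-1$ other entries. It is *all-disjoint* if the repair groups can be chosen to partition $[N]$.

Three codes of length $n$ and minimum distance at least $2$ will be used. The parity code $\{x:\sum x_i=0\}$ and its coset $\{x:\sum x_i=1\}$ have the weight enumerators
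$$P_n(z)=\frac{(1+sz)^n+s(1-z)^n}{q},\qquad \bar P_n(z)=\frac{(1+sz)^n-(1-z)^n}{q}.$$
The third code consists of the words that have an even number of zeros and whose nonzero entries multiply to $1$. Its enumerator is
$$V_n(z)=\frac{1+(-1)^n}{2}+\sum_{\substack{1\le i\le n\\ i\equiv n\ (\mathrm{mod}\ 2)}}\binom ni s^{i-1}z^i .$$

For a positive function $G$ on $(0,\infty)$, put
$$\mathsf T[G](\omega)=\inf_{z>0}\ \log\bigl(z^{-\omega}G(z)\bigr).$$
In [1], the value $\mathsf T[P_n^{1/n}](\omega)$ is denoted by $\lambda(\omega,n)$ for $\omega\le s/q$ and by $\lambda^*(\omega,n)$ for $\omega>s/q$. It is the growth rate of the number of words of relative weight $\omega$ in a product of parity codes.

LRCs were introduced in [2], [3], and their rate is at most $1-1/n$ (see also [4]). The function $\lambda$ enters the Gilbert–Varshamov bound for LRCs [5], [6], as well as Roth's upper bounds [1]. One of Roth's arguments passes to a subcode that lies in a Hamming ball. That subcode is still an LRC, but its locality is not used when its size is bounded. This suggests the question studied here:

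*How many words of a given weight can an LRC contain? In particular, are $\lambda$ and $\lambda^*$ the largest growth rates possible?*

Let $R(\omega,n)$ be the supremum of $\limsup_i(\log|C_i|)/N_i$ over all sequences of constant-weight LRCs $C_i\subseteq F^{N_i}$ with locality $n-1$, lengths $N_i\to\infty$, and relative weights tending to $\omega$. Let $R_{\rm lin}(\omega,n)$ be the same supremum over linearly recoverable codes. No minimum distance is prescribed; Remark 1 shows that a small relative distance changes these values only slightly.

We know of no earlier work on these functions. Linear programming bounds for LRCs appear in [7]–[9], and the coset weights of linear codes with sparse checks are studied in [10]. The usual proof of the bound $1-1/n$ exposes the coordinates in a random order, so that each comes last in its repair group with probability at least $1/n$. Combined with the chain rule for entropy, this gives
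$$R(\omega,n)\le(1-1/n)\,H_q(\omega).\tag{1}$$
In comparison, $\lambda(\omega,n)\sim H_q(\omega)/2$ as $\omega\to0$.

Our first result closes this gap.

**Theorem 1.** *Let $C\subseteq F^N$ be a code in which each coordinate $j$ has a repair group of size at most $n_j$. Then, for every $z\in[0,1]$,*
$$W_C(z)\le\prod_{j=1}^N P_{n_j}(z)^{1/n_j}.\tag{2}$$
*Consequently, $R(\omega,n)=\lambda(\omega,n)$ for every $\omega\in[0,s/q]$.*

Every product of parity codes, of any lengths, attains (2) with equality. Proposition 11 lists all equality cases when $n_j=n\ge3$ and $0<z<1$.

When recovery is linear or the groups are disjoint, a repair group can serve all of its members, and the bound reduces to a statement about one group. In general there is no such symmetry, since $i$ may help to repair $j$ without being recoverable from $\mathcal R_j$. We handle this by proving a stronger inequality in which every coordinate has its own weight function. In form, (2) resembles Brégman's bound on permanents [11] and the bounds on independent sets in [12].

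Above the weight $s/q$ the answer changes. Define
$$\Lambda(\omega,n)=\mathsf T\bigl[\max\{P_n,\bar P_n,V_n\}^{1/n}\bigr](\omega).$$

**Theorem 2.** *For $\omega\in[s/q,1]$,*
$$0\le R(\omega,n)-\Lambda(\omega,n)\le\frac1n\log\Bigl(1+\frac{(q\omega-s)^n}{s}\Bigr).\tag{3}$$
*Moreover, $R(\omega,n)=\Lambda(\omega,n)$ in each of the following cases:*

- *(a) $q=2$;*
- *(b) $n\le4$;*
- *(c) $\omega$ is within some $\varepsilon(q,n)>0$ of $s/q$ or of $1$.*

The exact value remains open for $q\ge3$ and $n\ge5$ in the middle of this interval. Under linear recovery no case remains open.

**Theorem 3.** *Let $n'=2\lfloor n/2\rfloor$. For every $\omega\in[0,1]$,*
$$R_{\rm lin}(\omega,n)=\mathsf T\bigl[\max\{P_n^{1/n},P_{n'}^{1/n'}\}\bigr](\omega).$$
*If $q\ge3$ and $n\ge3$, then $R_{\rm lin}(\omega,n)<R(\omega,n)$ for all $\omega$ sufficiently close to $1$.*

Thus $\lambda$ is optimal among all LRCs. For even $n$, $\lambda^*$ is optimal under linear recovery, but it need not be optimal in general. Table I gives some values.

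**Table I.** Rates for $q=3$ and $n=3$.

| $\omega$ | Bound (1) | $R(\omega,3)$ | $R_{\rm lin}(\omega,3)$ |
|---|---|---|---|
| 0.2 | 0.3878 | 0.3558 | 0.3558 |
| 0.5 | 0.6309 | 0.6199 | 0.6199 |
| 0.8 | 0.6402 | 0.6291 | 0.6206 |
| 0.9 | 0.5758 | 0.5449 | 0.4960 |
| 1.0 | 0.4206 | 0.4206 | 0.3155 |

Section II converts statements about enumerators into statements about rates. Section III proves the main inequality and Theorem 1. Section IV develops a reduction to a single repair group, which Section V uses to prove Theorem 2. Section VI treats linear recovery.

## II. Weight enumerator tools

For a code $D$ of length $m$, the function $x\mapsto\frac1m\log W_D(q^x)$ is convex. Its derivative is the mean relative weight under the distribution on $D$ proportional to $q^{x\cdot\mathrm{wt}(c)}$. If $D$ has two distinct weights, the function is strictly convex and its derivative is less than $1$.

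For the parity code the derivative at $x=0$ is $s/q$. Hence, for $\omega\le s/q$, the infimum defining $\lambda(\omega,n)$ can be restricted to $z\le1$.

**Lemma 4.**

*(i) Fix $z,g>0$. If constant-weight codes $C_i\subseteq F^{N_i}$ have relative weights tending to $\omega$ and satisfy $W_{C_i}(z)\le g^{N_i}$, then their asymptotic rate is at most $\log(z^{-\omega}g)$.*

*(ii) Let $D_1,\dots,D_k$ be codes of lengths $m_1,\dots,m_k$, and let $G=\max_iW_{D_i}^{1/m_i}$. Let $I$ be the closed interval spanned by the relative weights of their words. Then $\mathsf T[G]$ is finite and continuous on $I$. For $\omega\in I$, the rate $\mathsf T[G](\omega)$ is attained at relative weight $\omega$ by constant-weight subcodes of products of copies of the $D_i$.*

*Proof.* Part (i) holds because a code $C$ of constant weight $w$ has $W_C(z)=|C|z^w$.

For (ii), associate with each distribution $\nu$ on a code $D_i$ the point
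$$\bigl(\mathbb E_\nu\mathrm{wt}/m_i,\ H(\nu)/m_i\bigr),$$
where $H$ is entropy. The words in $D_i^{\ell}$ whose blocks have a fixed empirical distribution, tending to $\nu$ as $\ell\to\infty$, attain this pair of relative weight and rate. By taking products, we attain every point of the convex hull $\mathcal K$ of these pairs.

The set $\mathcal K$ is compact. Its upper boundary is therefore a closed concave function on $I$, and so is continuous. By the Gibbs variational principle,
$$\max_{(\omega,\rho)\in\mathcal K}(\rho+\omega\log z)=\log G(z).$$
Convex duality now identifies the upper boundary with $\mathsf T[G]$. ∎

## III. A product inequality for LRCs

### A. The inequality

For a nonzero function $f:F\to\mathbb R_{\ge0}$ and a positive integer $m$, define
$$S_f(u)=\sum_{a\in F}(f(a)-u)_+,\qquad \Phi_m(f)=m\int_0^{\max f}S_f(u)^{m-1}\,du,$$
where $x_+=\max\{x,0\}$. The functional $\Phi_m$ is positive, continuous, and homogeneous of degree $m$.

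Suppose that $f$ is a probability vector. Then $S_f(u)\le1-u$ on $[0,\max f]$, so
$$\Phi_m(f)\le1.\tag{4}$$
Replacing $f$ by $(f-\varepsilon)_+$ removes the interval $[0,\varepsilon]$ from the integral. Since $S_f(0)=1$, we get, as $\varepsilon\to0^+$,
$$\Phi_m\bigl((f-\varepsilon)_+\bigr)=\Phi_m(f)-m\varepsilon+o(\varepsilon).\tag{5}$$

**Proposition 5.** *Let $C\subseteq F^N$ have repair groups $\mathcal R_j$ with $|\mathcal R_j|\le n_j$. For all nonzero $f_1,\dots,f_N:F\to\mathbb R_{\ge0}$,*
$$\sum_{c\in C}\prod_{j=1}^Nf_j(c_j)\le\prod_{j=1}^N\Phi_{n_j}(f_j)^{1/n_j}.\tag{6}$$

*Proof.* We use induction on $N$. The statement is trivial if $N=0$ or $C$ is empty.

The ratio of the left side of (6) to the right side is continuous, and it is unchanged when any $f_j$ is scaled. It therefore attains its maximum at a tuple of probability vectors, and it suffices to prove (6) for that tuple. Let $Z$ be the left side, and write $b_i=\Phi_{n_i}(f_i)^{1/n_i}$.

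Choose $j$ for which $b_j$ is smallest, and put
$$Z'=\sum_{c\in C}\prod_{i\ne j}f_i(c_i).$$
Replace $f_j$ by $(f_j-\varepsilon)_+$. The left side of (6) remains at least $Z-\varepsilon Z'$. By (5), the right side is multiplied by $1-\varepsilon b_j^{-n_j}+o(\varepsilon)$. The ratio cannot increase, so
$$Z-\varepsilon Z'\le Z\bigl(1-\varepsilon b_j^{-n_j}+o(\varepsilon)\bigr).$$
Letting $\varepsilon\to0^+$ gives $Z\le b_j^{n_j}Z'$.

Next, for each assignment $y$ to the coordinates $\mathcal R_j\setminus\{j\}$, consider the codewords that agree with $y$. They all have the same entry at $j$, so their restrictions to $[N]\setminus\mathcal R_j$ are distinct. These restrictions form a code $C_y$ in which $\mathcal R_i\setminus\mathcal R_j$ is a repair group of $i$. By the induction hypothesis,
$$Z'=\sum_y\ \prod_{i\in\mathcal R_j\setminus\{j\}}f_i(y_i)\sum_{c\in C_y}\ \prod_{i\notin\mathcal R_j}f_i(c_i)\ \le\ \prod_{i\notin\mathcal R_j}b_i .$$

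Finally, $b_j\le1$ by (4), $|\mathcal R_j|\le n_j$, and $b_j\le b_i$ for every $i$. Therefore
$$Z\le b_j^{n_j}Z'\le b_j^{n_j}\prod_{i\notin\mathcal R_j}b_i\le\prod_{i=1}^Nb_i.\tag{7}$$
∎

When each $f_i$ is uniform on its support, the choice of $j$ above is the greedy rule for weighted independent sets in [13]. The perturbation step is what allows arbitrary weight functions.

### B. Proof of Theorem 1

Let $f^{(z)}$ take the value $1$ at $0$ and the value $z$ elsewhere. For $z\le1$,
$$\Phi_m(f^{(z)})=m\int_0^z(1+sz-qu)^{m-1}du+m\int_z^1(1-u)^{m-1}du=P_m(z).$$
Taking $f_j=f^{(z)}$ for all $j$ in (6) gives (2).

For $\omega\le s/q$, Lemma 4(i) now gives $R(\omega,n)\le\lambda(\omega,n)$. Lemma 4(ii), applied to the parity code, gives the reverse inequality. ∎

*Remark 1 (positive distance).* A translate of an LRC has the same repair groups. So, for $\delta\le s/q$, (2) shows that an LRC with locality $n-1$ has at most $q^{N\lambda(\delta,n)}$ words in any ball of radius $\delta N$. By greedy selection, every such LRC contains a subcode of minimum distance greater than $\delta N$ whose rate is smaller by at most $\lambda(\delta,n)$. This loss tends to $0$ with $\delta$. In particular, the strict inequality in Theorem 3 persists at small positive relative distances.

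*Remark 2 (adaptive repair).* Proposition 5 and Theorem 1 remain true if coordinate $j$ is recovered by a decision tree that reads at most $n_j-1$ other entries. In the proof, let $y$ range over the leaves of the tree. The set $\mathcal R_j$ then depends on $y$, and the last inequality in (7) is applied to each leaf.

*Remark 3 (average locality).* Let $q=2$ and $0<z<1$, and write $(1-z)/(1+z)=e^{-2a}$. Then
$$\frac1m\ln P_m(z)=\ln(1+z)-a+\int_0^a\tanh(mu)\,du,$$
which is concave in $m$. Hence, for binary codes, $W_C(z)\le P_n(z)^{N/n}$ holds as soon as the *average* of the $n_j$ is at most $n$.

## IV. Reduction to a single repair group

For $z>1$, Proposition 5 is not always tight. In this section we give a second bound, which is tight when no symbol is much more likely than the average.

### A. The repair digraph

Draw an arc from $j$ to each element of $\mathcal R_j\setminus\{j\}$. A vertex set is *acyclic* if it contains no directed cycle, counting cycles of length $2$. The entries of a codeword on an acyclic set are determined by its remaining entries.

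We use the directed form of Brooks' theorem.

**Theorem 6** ([14]; see also [15]). *Let $r\ge2$. The vertices of a connected digraph with all in-degrees and out-degrees at most $r$ can be partitioned into $r$ acyclic sets, unless the digraph is the complete digraph on $r+1$ vertices, or $r=2$ and it is an odd cycle with arcs in both directions.*

For a positive probability vector $p$ on $F$ and a code $D$, write $p(D)=\sum_{c\in D}\prod_ip(c_i)$. Put $\beta=\max p$. Let $\alpha$ be the maximum of $p(D)$ over all codes $D\subseteq F^n$ of minimum distance at least $2$.

The next lemma is a weighted form of a bound on the guessing number of odd cycles [16]. It is proved in the Appendix.

**Lemma 7.** *Let $m\ge5$ be odd, and let $D\subseteq F^m$ have the repair groups $\{j-1,j,j+1\}$, with indices taken modulo $m$. Then $p(D)\le\beta^{m/2}$.*

**Proposition 8.** *Let $C\subseteq F^N$ be an LRC with locality $n-1\ge2$. There are $k\ge0$ disjoint sets of $n$ coordinates, on each of which $C$ projects to a code of minimum distance at least $2$, such that*
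$$p(C)\le\alpha^k\beta^{(N-kn)/(n-1)}.$$
*In particular, $p(C)\le\alpha^{N/n}$ whenever*
$$\beta^n\le\alpha^{n-1}.\tag{8}$$

*Proof.* Put $r=n-1$. Call an induced subdigraph *exceptional* if it is one of the exceptions in Theorem 6. Such a subdigraph is strongly connected. No arc leaves it, since its vertices already have out-degree $r$ within it. Hence the exceptional subdigraphs are disjoint. Let $k$ of them be complete, and let $N'$ be the number of vertices outside all of them.

We claim that these $N'$ vertices can be partitioned into $r$ acyclic sets. Otherwise, take a minimal induced subdigraph $\Gamma$ on these vertices that has no such partition. It is connected. Every vertex of $\Gamma$ has in-degree and out-degree at least $r$ in $\Gamma$, since otherwise a partition of the other vertices could be extended to it. All out-degrees are at most $r$, so counting arcs shows that all these degrees equal $r$. By Theorem 6, $\Gamma$ is exceptional, a contradiction.

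There is thus an acyclic set $J$, outside the exceptional subdigraphs, with $|J|\ge N'/r$. A codeword is determined by its entries outside $J$, so
$$p(C)\le\beta^{|J|}\prod_Kp(C_K),$$
where $C_K$ ranges over the projections of $C$ onto the exceptional subdigraphs. A complete one contributes at most $\alpha$. Any other is an odd cycle of length $m\ge5$, with $r=2$, and contributes at most $\beta^{m/r}$ by Lemma 7. ∎

### B. Codes of minimum distance 2

Let $M_n(z)$ be the maximum of $W_D(z)$ over all codes $D\subseteq F^n$ of minimum distance at least $2$.

**Lemma 9.** *We have $M_n(z)=\max\{P_n(z),\bar P_n(z),V_n(z)\}$ if $z$ is sufficiently close to $1$, if $z\ge n$, or if $n\in\{3,4\}$ and $z\ge1$.*

*Proof.* Only the upper bound on $M_n(z)$ needs proof. Let $D$ have $B_i$ words of weight $i$. A *line* is a set of $q$ words that agree on $n-1$ given coordinates. Each line meets $D$ at most once. Counting incidences with the lines whose fixed part has weight $i-1$ gives
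$$iB_i+(n-i+1)B_{i-1}\le i\binom nis^{i-1},\qquad i\in[n].\tag{9}$$

We have $|D|\le q^{n-1}$. If equality holds, then $D$ meets every line, so (9) is tight for every $i$. The enumerator is then determined by $B_0\in\{0,1\}$ and equals $P_n$ or $\bar P_n$. The finitely many other codes have $W_D(1)<q^{n-1}$. This proves the claim near $z=1$.

If $z\ge n$, then $1/z\le(n-i+1)/i$, and (9) gives
$$B_iz^i+B_{i-1}z^{i-1}\le\binom nis^{i-1}z^i.$$
Sum over the positive $i\equiv n\pmod2$, and add $B_0\le1$ if $n$ is even. This yields $W_D(z)\le V_n(z)$.

For $n=3$ and $1\le z\le3$, multiply (9) for $i=1,2,3$ by the nonnegative numbers
$$\frac{1+(z-1)^3}{3},\qquad\frac{z^2(3-z)}{6},\qquad\frac{z^3}{3}.$$
The left sides add up to $W_D(z)+(z-1)^3B_0$. The coset of the parity code has $B_0=0$ and makes (9) tight, so the right sides add up to $\bar P_3(z)$.

For $n=4$ and $1\le z\le4$, use the multipliers
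$$\frac14,\qquad\frac{z^2(z^2-4z+6)}{12},\qquad\frac{z^3(4-z)}{12},\qquad\frac{z^4}{4}.$$
The left sides add up to $W_D(z)+(z-1)^4B_1/4$. The parity code has $B_1=0$ and makes (9) tight, so the right sides add up to $P_4(z)$. ∎

For $z\ge1$, take $p=f^{(z)}/(1+sz)$, so that
$$\beta=\frac{z}{1+sz},\qquad\alpha=\frac{M_n(z)}{(1+sz)^n}.$$
The following lemma is proved in the Appendix.

**Lemma 10.** *Let $q\ge3$, $n\ge3$, and $z\ge1$. Condition (8) holds if $z$ is sufficiently close to $1$, if $z$ is sufficiently large, or if $n\le4$.*

## V. Proof of Theorem 2

Lemma 4(ii), applied to the three codes of Section I, gives $R(\omega,n)\ge\Lambda(\omega,n)$.

For $z\ge1$,
$$\begin{aligned}\Phi_n(f^{(z)})&=n\int_0^1(1+sz-qu)^{n-1}du+n\int_1^z\bigl(s(z-u)\bigr)^{n-1}du\\&=\frac{(1+sz)^n+s^{n-1}(z-1)^n}{q}.\end{aligned}\tag{10}$$
Apply Proposition 5 and Lemma 4(i) at $z=\omega/(s(1-\omega))$, letting $z\to\infty$ if $\omega=1$. We obtain
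$$R(\omega,n)\le H_q(\omega)-\frac1n+\frac1n\log\Bigl(1+\frac{(q\omega-s)^n}{s}\Bigr).$$
On the other hand, $\max\{P_n(z),\bar P_n(z)\}\ge(1+sz)^n/q$ for every $z>0$, so $\Lambda(\omega,n)\ge H_q(\omega)-1/n$. This proves (3).

Put $G=\max\{P_n,\bar P_n,V_n\}^{1/n}$. Call $z$ *good* if $W_C(z)\le G(z)^N$ for every LRC $C$ with locality $n-1$ and any length $N$. By Lemma 4(i), $R(\omega,n)=\Lambda(\omega,n)$ whenever the infimum defining $\Lambda(\omega,n)$ can be restricted to good values. By Theorem 1, every $z\le1$ is good.

If $q=2$ or $n=2$, then (10) equals $P_n(z)$ or $\bar P_n(z)$, so every $z$ is good. If $q\ge3$ and $n\in\{3,4\}$, then every $z\ge1$ is good by Proposition 8 and Lemmas 9 and 10. This proves (a) and (b).

For (c), we may assume $q,n\ge3$. The same three results give $z_1>1$ and $z_2<\infty$ such that every $z$ in $(0,z_1]\cup[z_2,\infty)$ is good.

The function $g(x)=\log G(q^x)$ is strictly convex, and all its subgradients are less than $1$. It has the subgradient $s/q$ at $0$, because $G\ge P_n^{1/n}$ with equality at $z=1$. Choose subgradients $\omega_1$ at $\log z_1$ and $\omega_2$ at $\log z_2$. Then $\omega_1>s/q$ and $\omega_2<1$.

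For $\omega\le\omega_1$, the infimum of $g(x)-\omega x$ can be restricted to $x\le\log z_1$. For $\omega\ge\omega_2$, it can be restricted to $x\ge\log z_2$. In both cases only good values are needed. ∎

*Remark 4.* For $z\ge1$ we always have $\beta\le1/s$ and $\alpha\ge1/q$. So if $n\ge3$ and $(q-1)^n\ge q^{n-1}$, condition (8) holds for all $z\ge1$. Then all-disjoint codes are optimal at every weight, and $R(\omega,n)=\mathsf T[M_n^{1/n}](\omega)$. What remains open in this range is the finite problem of evaluating $M_n(z)$ for $1<z<n$.

## VI. The linearly recoverable case

*Proof of Theorem 3.* Put $G=\max\{P_n^{1/n},P_{n'}^{1/n'}\}$. Lemma 4(ii), applied to the parity codes of lengths $n$ and $n'$, gives $R_{\rm lin}\ge\mathsf T[G]$. For the converse, we show that $W_C(z)\le G(z)^N$ for every linearly recoverable $C$ and every $z>0$. By Theorem 1, we may assume $z>1$.

Each coordinate belongs to the support of a linear check of weight at most $n$ that all codewords satisfy. Partition $[N]$ by repeatedly choosing an uncovered coordinate and taking, as the next part, all uncovered coordinates in the support of its check.

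Once the entries on earlier parts are fixed, the entries on a part of size $m$ satisfy an affine equation whose $m$ coefficients are nonzero. Its solutions have enumerator $P_m$ or $\bar P_m$. If $m=n$, the check involves no earlier coordinate, so the enumerator is $P_n$.

Let $u=(z-1)/(1+sz)$ and
$$h(m)=(1+sz)\Bigl(\frac{1+su^m}{q}\Bigr)^{1/m}.$$
By the power mean inequality, $h$ is nondecreasing. Both $P_m(z)$ and $\bar P_m(z)$ are at most $h(m)^m$, and $h(n')=P_{n'}(z)^{1/n'}$ since $n'$ is even. Every $m<n$ satisfies $m\le n'$. Hence each part of size $m$ contributes at most $G(z)^m$, whatever the earlier entries are. Summing over the parts in reverse order gives $W_C(z)\le G(z)^N$. Lemma 4(i) completes the proof of the formula.

Now let $q,n\ge3$. At $\omega=1$ the infimum is the limit as $z\to\infty$, so
$$R_{\rm lin}(1,n)=\max_{m\in\{n,n'\}}\frac1m\log\frac{s^m+(-1)^ms}{s+1}.$$
The last fraction equals $s$ for $m=2$ and is less than $s^{m-1}$ for $m\ge3$. Since $V_n$ has leading coefficient $s^{n-1}$,
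$$R_{\rm lin}(1,n)<\frac{n-1}{n}\log s\le\Lambda(1,n).$$
Both functions are continuous by Lemma 4(ii). Therefore $R_{\rm lin}<\Lambda\le R$ near $\omega=1$. ∎

## Appendix: Skipped proofs

*Proof of Lemma 7.* Let $X$ have the product distribution of $p$, conditioned on lying in $D$. For $A\subseteq[m]$, let $\psi(A)$ be the relative entropy of $X_A$ with respect to the product distribution:
$$\psi(A)=\sum_{i\in A}\mathbb E\log\frac1{p(X_i)}-H(X_A).$$
This function is nonnegative, monotone, and supermodular, and $\psi([m])=-\log p(D)$. Put $\kappa=-\log\beta$. Adding a coordinate to a set that contains both its neighbors increases $\psi$ by at least $\kappa$.

By adding the coordinates $5,7,\dots,m$ last, we get
$$\psi([m])\ge\psi(\{1,2,3,4\})+\tfrac{m-3}{2}\kappa.$$
By adding $1$ and $4,6,\dots,m-1$ last, we get
$$\psi([m])\ge\psi(\{2,3\})+\tfrac{m-1}{2}\kappa.$$
Supermodularity gives
$$\psi(\{1,2,3,4\})+\psi(\{2,3\})\ge\psi(\{1,2,3\})+\psi(\{2,3,4\})\ge2\kappa.$$
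Together these yield $2\psi([m])\ge m\kappa$. ∎

*Proof of Lemma 10.* At $z=1$ we have $\alpha=\beta=1/q$, so (8) is strict and persists nearby.

The leading term of $V_n$ gives $\alpha\ge s^{n-1}\beta^n$. Hence (8) holds whenever
$$s\,(s\beta)^{n(n-2)}\ge1.\tag{11}$$
This is true for large $z$, since $s\ge2$ and $s\beta\to1$.

Let $n\le4$. If $q\ge4$, then $s\ge3>(1+1/s)^{n-1}$. Thus $\beta^n\le s^{-n}\le q^{1-n}\le\alpha^{n-1}$.

Let $q=n=3$. For $\beta\le0.4$ we have $\beta^3<1/9\le\alpha^2$, and for $\beta\ge0.4$ inequality (11) holds.

Finally, let $q=3$ and $n=4$, and regard $\alpha$ as a function of $\beta\in[1/3,1/2)$. The value $z=4$ corresponds to $\beta=4/9$. The proof of Lemma 9 gives $\alpha$ on each side of this point.

- For $\beta\le4/9$, we have $\alpha=(1+2(3\beta-1)^4)/3$. Hence $\alpha'/\alpha\le24(3\beta-1)^3\le8/9$, and $\beta\alpha'/\alpha<4/3$.
- For $\beta\ge4/9$, put $v=1-2\beta\le\beta/4$. Then $\alpha=8\beta^4+12\beta^2v^2+v^4<9\beta^4$, while
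$$\alpha'=32\beta^3-48\beta^2v+24\beta v^2-8v^3\ge20\beta^3.$$
Hence $\beta\alpha'/\alpha>4/3$.

So $\beta^4/\alpha^3$ is largest at $\beta=4/9$. There $\alpha=83/243$, and the ratio is $559872/571787<1$. ∎

**Proposition 11.** *Let $n\ge3$ and $0<z<1$. An LRC $C\subseteq F^N$ with locality $n-1$ satisfies $W_C(z)=P_n(z)^{N/n}$ if and only if, up to the order of coordinates, it is a product of codes of length $n$, size $q^{n-1}$, and minimum distance $2$, each containing the zero word.*

*Proof.* By the proof of Lemma 9, each such factor has enumerator $P_n$. This proves sufficiency.

For necessity, we first show by induction on $N$ that equality forces $|C|=q^{N(n-1)/n}$. The case $N=0$ is trivial. If equality holds, the choice $f_i=f^{(z)}/(1+sz)$ for all $i$ is a maximizing tuple in the proof of Proposition 5. The numbers $b_i$ are equal and less than $1$, and every step in (7) is tight. It follows that $|\mathcal R_j|=n$ and that each of the $q^{n-1}$ codes $C_y$ again attains equality. This completes the induction.

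Now apply Proposition 8 with $p$ uniform. It gives
$$q^{-N/n}\le q^{-k-(N-kn)/(n-1)},$$
which forces $N=kn$. So $C$ lies in a product of $k$ codes of length $n$ and minimum distance at least $2$. By its size, $C$ equals that product, and each factor has $q^{n-1}$ words. A factor without the zero word would have enumerator $\bar P_n(z)<P_n(z)$, so every factor contains it. ∎
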